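# Gradient Dominance Suffices: Linear Convergence of Variational Transport to the Optimal Particle Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a functional over the probability measures on the torus $\mathbb T^d$ by gradient descent on $N$ particles. The existing guarantee for variational transport combines Polyak–Łojasiewicz (PL) and smoothness conditions with kernel regularity conditions, and it draws fresh samples at every step. We show that only constant functionals meet all of these conditions. We then prove that the first two are enough.

If the particles are slightly jittered before each step, the method converges linearly from any initial configuration, at essentially the rate of exact Wasserstein gradient descent. For $d\ge4$ its limiting error is $O(N^{-2/d})$, which is optimal in the worst case among all $N$-point measures. For $d=3$ it is optimal up to a logarithm. No convexity, resampling or regularity of the minimizer is needed. Without the jitter, the error can stay at order $N^{-20/\kappa}$ forever, where $\kappa$ is the condition number. The proof rests on a new inequality for the supergradients of all semiconcave functions at randomly perturbed points.

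## 1 Introduction

Distributional optimization is the problem of minimizing a functional $F$ over probability measures. Sampling, quantization and generative modeling are all of this type. Yang, Zhang, Chen and Wang (2020) proposed a single particle method, variational transport, for objectives with a variational form

$$F(p)=\sup_{f\in\mathcal F}\Big\{\int f\,\mathrm dp-F^*(f)\Big\}.\tag{1.1}$$

The method solves (1.1) at the empirical measure of $N$ particles. It then moves each particle against the gradient of the maximizer, which we call the *critic*.

Exact Wasserstein gradient descent converges linearly when $F$ is smooth and satisfies a PL inequality. The question behind variational transport is whether this survives the passage to finitely many particles.

The obstacle is that the Wasserstein slope at an atomic measure counts descent directions that split atoms, while a particle cannot split. For example, let $F$ be the squared Wasserstein distance to the uniform measure, and place the particles at $(i/N,0,\dots,0)$. This functional is smooth and satisfies the PL inequality. Yet every particle gradient vanishes, and the error does not decrease with $N$.

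Yang et al. avoid this obstacle by assuming that the critics lie in a fixed ball of a smooth reproducing kernel Hilbert space. That assumption is incompatible with the PL inequality unless $F$ is constant (Proposition 2.4). A theory that covers nonconstant objectives must therefore allow critics with kinks, and must control how many particles sit on the kinks.

**Our Contribution.** We add a random perturbation of size $O(N^{-1/d})$, up to a logarithm, before each step. Our results are as follows.

1. For every smooth functional, the particle gradient at the perturbed configuration captures a $1-\varepsilon$ fraction of the squared Wasserstein slope. The additive error is $O(N^{-2/d})$ for $d\ge4$ (Theorem 4.2). The PL inequality thus passes to the particles with essentially the same constant.
2. The method converges linearly to this error under the PL and smoothness conditions alone (Theorem 4.3). For a class of critics with $m$ parameters, the error is $\tilde O(dm/N)$ (Theorem 4.4).
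3. Through the Moreau envelope, the result covers every lower semicontinuous PL functional, including the Kullback–Leibler (KL) divergence under a log-Sobolev inequality (Corollary 4.5).
4. For $d\ge 4$, $O(\log\log N)$ perturbed Lloyd steps quantize an arbitrary measure at the optimal worst-case rate (Corollary 4.6).
5. The exponent $2/d$ cannot be improved, and the perturbation cannot be removed (Theorem 4.7).

**Related Works.** The closest result that we know is due to Mérigot, Santambrogio and Sarrazin (2021). For the squared Wasserstein distance to a density, they prove an approximate PL inequality at $\varrho$-separated configurations. Its defect is $O(\varrho^{1-d}/N)$, which is $O(N^{-1/d})$ at best. For $d\ge4$, we double this exponent and treat every smooth functional. The particle discretization of Moreau envelopes that we use is that of Leclerc, Mérigot, Santambrogio and Stra (2020).

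For general functionals, Kent, Blanchet and Glynn (2021) and Xu and Li (2026) obtain rates under Łojasiewicz conditions, given access to Wasserstein derivatives at the population iterate. Xu and Li (2025) show that forward Euler steps can fail for the unregularized KL divergence. Deng, Gangbo and Wang (2026) prove convergence of an implicit particle scheme in the large-sample limit. Finite-particle rates are known for particular kernel methods, such as regularized Stein variational gradient descent (He et al., 2026) and Sobolev-regularized MMD descent (Tian et al., 2026). These results do not derive a finite-particle PL inequality from the Wasserstein one.

Our proofs borrow several ideas. Zajíček (1979) covered the singular set of a convex function by graphs of differences of convex functions, and the first step in §A.1 is a quantitative form of that idea. Bronshtein's (1976) entropy bound is a standard tool in statistical optimal transport; see Hundrieser, Staudt and Munk (2024). Proposition 2.3 adapts the passage from geodesic to total convexity in Cavagnari, Savaré and Sodini (2023), and the representation of law-invariant convex functionals in Rüschendorf (2006). Random perturbations are also commonly used to escape saddle points (Jin et al., 2017), under Hessian regularity that our objectives lack.

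**Notation.** Throughout, $d\ge2$ and $N\ge3$. The letters $C,c$ denote positive absolute constants, and $C_d$ depends only on $d$. We set

$$r_N=N^{-1/d}\ \ (d\ge4),\qquad r_N=(\log N/N)^{1/3}\ \ (d=3),\qquad r_N=N^{-2/5}\ \ (d=2).$$

Functions on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ are identified with periodic functions on $\mathbb R^d$. For $x\in(\mathbb R^d)^N$, let $p_x=N^{-1}\sum_i\delta_{x_i}$, viewed on $\mathbb T^d$, and let $F_N(x)=F(p_x)$. We use the inner product $\langle x,y\rangle_N=N^{-1}\sum_i\langle x_i,y_i\rangle$. The gradient $\nabla F_N$ is taken in this inner product, so its $i$-th entry is $N\nabla_{x_i}F_N$.

## 2 Background

### 2.1 Wasserstein Space

Let $\mathcal P$ be the set of Borel probability measures on $\mathbb T^d$, and let $W$ be the quadratic Wasserstein distance. Then $(\mathcal P,W)$ is a compact geodesic space of diameter $\sqrt d/2$. The *slope* of a functional is

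$$|\partial F|(p)=\limsup_{q\to p}\frac{(F(p)-F(q))_+}{W(p,q)}.$$

We use two standard facts.

- For $p,\nu\in\mathcal P$ there is a continuous function $h$ such that $f(z)=\min_y\{\operatorname{dist}^2(z,y)/2+h(y)\}$ satisfies $f(X)=\operatorname{dist}^2(X,Y)/2+h(Y)$ almost surely under an optimal coupling $(X,Y)$. This is Kantorovich duality (Villani, 2009, Theorem 5.10).
- If $\phi$ is smooth and periodic with $\sup\|\nabla^2\phi\|_{\rm op}<1$, then $\mathrm{id}+\nabla\phi$ is a diffeomorphism of $\mathbb T^d$. It is an optimal map from any density, and $\nabla\phi$ is the shortest displacement (Cordero-Erausquin, 1999).

### 2.2 Semiconcave Functions

Let $\mathcal S_d$ be the set of periodic functions $f$ on $\mathbb R^d$ such that $f(z)-|z|^2/2$ is concave. The superdifferential

$$\partial f(z)=\{v:\ f(z+w)\le f(z)+\langle v,w\rangle+|w|^2/2\ \text{ for all }w\}$$

is nonempty, closed and convex. Taking $w=\pm e_j$ shows that each coordinate of a supergradient lies in $[-1/2,1/2]$.

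For $\mathcal G\subseteq\mathcal S_d$, let $\mathcal H_{\mathcal G}(\delta)$ be the logarithm of its $\delta$-covering number in $C(\mathbb T^d)$, modulo additive constants.

Bronshtein (1976) proved that the convex functions on $[0,1]^m$ that are bounded by $B$ and $B$-Lipschitz have a sup-norm $\delta$-net of log-cardinality at most $C(m,B)\delta^{-m/2}$, for $\delta\le1$. This applies in particular to $|y|^2/2-U(y)+U(0)$ with $U\in\mathcal S_m$.

### 2.3 Smoothness and Gradient Dominance

In Euclidean space, the smoothness inequality at $p$ says that $F$ lies below a paraboloid centered at $p-\nabla F(p)/L$. This formulation still makes sense at atomic measures.

**Definition 2.1.** A continuous functional $F:\mathcal P\to\mathbb R$ is *$L$-smooth* if every $p\in\mathcal P$ has an *anchor* $\nu\in\mathcal P$, meaning that

$$F(q)\le F(p)+\tfrac L2\big[W^2(q,\nu)-W^2(p,\nu)\big]\qquad\text{for all }q\in\mathcal P.\tag{2.1}$$

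**Definition 2.2.** A functional $F$ with infimum $F_{\min}$ is *$\mu$-PL* if $\mu\,(F(p)-F_{\min})\le|\partial F|^2(p)$ wherever $F(p)<\infty$.

The conditions of Yang et al. are stated for densities. Let $v_p$ be the Wasserstein gradient at a density $p$, viewed as an element of the $L^2(p)$-closure of the smooth gradient fields. Let $\xi_{p,q}$ be the optimal displacement from $p$ to a density $q$. Their conditions read

$$F(q)\le F(p)+\int\langle v_p,\xi_{p,q}\rangle\,\mathrm dp+\tfrac L2W^2(p,q),\qquad \mu\,(F(p)-F_{\min})\le\int|v_p|^2\,\mathrm dp.\tag{2.2}$$

**Proposition 2.3.** If $F$ is continuous on $\mathcal P$ and satisfies (2.2) for all densities $p,q$, then $F$ is $L$-smooth and $\mu$-PL.

*Proof.* This is proved in §B.2. ∎

The remaining assumptions in the convergence theorem of Yang et al. give a uniform bound on the Hessians of the critics. The next result shows why we must do without such a bound.

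**Proposition 2.4.** Suppose that, at every density $p$, the supremum in (1.1) is attained by some $f_p$ whose gradient is $H$-Lipschitz, with $H$ independent of $p$. Suppose also that $\mu\,(F(p)-\inf F)\le\int|\nabla f_p|^2\,\mathrm dp$ for a fixed $\mu>0$. Then $F$ is constant on the densities.

*Proof.* This is proved in §B.3. ∎

## 3 The Jittered Variational Transport Algorithm

### 3.1 Examples of Distributional Optimization

**Example 3.1 (Quantization and Wasserstein generative models).** For any $q\in\mathcal P$, the functional $W^2(\cdot,q)/2$ is $1$-smooth, with anchor $q$, and it is $2$-PL. A particle gradient step of size one moves each particle to the barycenter of the mass that an optimal plan assigns to it. This is Lloyd's algorithm for equal weights.

**Example 3.2 (Moreau envelopes).** Let $G:\mathcal P\to(-\infty,\infty]$ be proper and lower semicontinuous, and let $\tau>0$. The functional

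$$G_\tau(p)=\min_\nu\big\{G(\nu)+W^2(p,\nu)/(2\tau)\big\}\tag{3.1}$$

is $1/\tau$-smooth, since every minimizing $\nu$ is an anchor. It has the same minimum and the same minimizers as $G$, so the regularization introduces no bias. It also inherits the PL inequality (§A.3).

If $G$ is convex with conjugate $G^*$, then Kantorovich duality and the minimax theorem give a concave program in $N$ variables:

$$G_\tau(p_x)=\sup_{a\in\mathbb R^N}\Big\{\frac1N\sum_ia_i-G^*\Big(\max_i\Big[a_i-\frac{\operatorname{dist}^2(x_i,\cdot)}{2\tau}\Big]\Big)\Big\}.$$

**Example 3.3 (Sampling).** Take $G=\mathrm{KL}(\cdot\,\|\,\pi)$ with $\pi$ smooth and positive. Then $G^*(h)=\log\int e^h\,\mathrm d\pi$, and the PL inequality for $G$ is the log-Sobolev inequality for $\pi$ (Otto and Villani, 2000).

### 3.2 Jittered Variational Transport

We first relate the particle gradient to the slope and to the critic.

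**Proposition 3.4 (Particle Gradient).** Let $F$ be $L$-smooth.

(a) We have $|\partial F|(p)=L\max\{W(p,\nu):\nu\text{ is an anchor of }p\}$, and $|\partial F|$ is upper semicontinuous.

(b) For every $x$ there are $f\in\mathcal S_d$ and random vectors $V_i\in\partial f(x_i)$ such that, with $g_i=L\,\mathbb EV_i$,

$$|\partial F|^2(p_x)=\frac{L^2}N\sum_i\mathbb E|V_i|^2,\qquad F_N(x+w)\le F_N(x)+\langle g,w\rangle_N+\tfrac L2\|w\|_N^2\quad\text{for all }w.\tag{3.2}$$

In particular, $F_N$ is differentiable almost everywhere, and $g=\nabla F_N(x)$ wherever it is differentiable.

(c) Suppose that $F$ has the form (1.1) and that $\hat f\in L\mathcal S_d$ attains the supremum at $p_x$. Then one can take $f=\hat f/L$ in (b).

*Proof.* This is proved in §B.1. ∎

The slope is thus a second moment of supergradients, while the particle gradient sees only their means.

A *jitter* is a random element $Z\in(\mathbb R^d)^N$ whose $Nd$ coordinates are independent with density $e^{-|t|}/2$.

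> **Algorithm 1 (Jittered Variational Transport).**
>
> **Input:** a configuration $x^0$, a stepsize $\alpha\in(0,1/L]$, and a noise level $\sigma$.
>
> **For** $k=0,1,\dots,K-1$:
> 1. Draw an independent jitter $Z^k$ and set $X^k=x^k+\sigma Z^k$.
> 2. Set $x^{k+1}=X^k-\alpha\nabla F_N(X^k)$.
>
> **Output:** the empirical measure $p_{x^K}$.

For $\sigma>0$, the gradient in step 2 exists almost surely. By Proposition 3.4(c), step 2 is the variational transport update $X_i\mapsto X_i-\alpha\nabla\hat f(X_i)$ wherever the critic is differentiable. At a kink, it uses the supergradient obtained by differentiating the value of the inner problem. The same particles are kept throughout.

## 4 Theoretical Results

### 4.1 Statistical Analysis

The critic depends on the particles, and it may place kinks exactly on them. We therefore need a bound that is uniform over critics. Define

$$\Gamma_d(\sigma)=\sigma^{2-d}\ \ (d\ge4),\qquad\Gamma_3(\sigma)=\sigma^{-1}\log(1/\sigma),\qquad\Gamma_2(\sigma)=\sigma^{-1/2}.$$

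**Theorem 4.1 (Supergradients at Jittered Points).** Fix $\mathcal G\subseteq\mathcal S_d$, $x\in(\mathbb R^d)^N$, $\sigma\in(0,1/4]$, $\varepsilon\in(0,1/2]$ and $u\ge0$. Let $X=x+\sigma Z$. With probability at least $1-e^{-u}$, every $f\in\mathcal G$ satisfies

$$\frac{1-\varepsilon}N\sum_i\max_{v\in\partial f(X_i)}|v|^2\le\frac1N\sum_i\min_{v\in\partial f(X_i)}|v|^2+Cd\Big[\sigma^2+\frac{J+u+\log d+1/\varepsilon}{\varepsilon N}\Big],$$

where

$$J=\min\Big\{\int_\sigma^{1/2}s\,\mathcal H_{\mathcal G}(c\varepsilon^2s\sigma)\,\mathrm ds,\ \ C_d\,\varepsilon^{-d}\,\Gamma_d(\sigma)\Big\}.$$

*Proof.* This is proved in §A.1. ∎

Nothing is assumed about the points $x_i$, which may even coincide. The mechanism is the following. On one side of a large kink, all supergradients are large. After the jitter, no admissible kink can pass through many particles without leaving many more on that side.

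**Theorem 4.2 (The Particle Gradient Captures the Slope).** Let $x$ be arbitrary and let $X=x+(r_N/4)Z$. Fix $\varepsilon\in(0,1/2]$ and $u\ge0$. With probability at least $1-e^{-u}$, every $L$-smooth $F$ such that $F_N$ is differentiable at $X$ satisfies

$$\|\nabla F_N(X)\|_N^2\ge(1-\varepsilon)\,|\partial F|^2(p_X)-C_d\,\varepsilon^{-d-1}L^2\,(r_N^2+u/N).$$

*Proof.* This is proved in §A.2. ∎

### 4.2 Optimization Theory

Write $\Delta_k=\mathbb E\,F(p_{x^k})-F_{\min}$. Taking $q$ in (2.1) to be a farthest anchor gives $|\partial F|^2\le2L(F-F_{\min})$. We therefore lose nothing by assuming $\mu\le2L$, and we do so from now on.

**Theorem 4.3 (Convergence of Jittered Variational Transport).** Let $F$ be $L$-smooth and $\mu$-PL. Run Algorithm 1 from any $x^0$ with $\sigma=r_N/4$. For every $k\ge0$ and $\varepsilon\in(0,1/2]$,

$$\Delta_k\le\Big(1-(1-\varepsilon)\frac{\alpha\mu}2\Big)^k\Delta_0+C_d\,\varepsilon^{-d-1}\,\frac L{\alpha\mu}\,r_N^2.\tag{4.1}$$

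If $F$ is only $L$-smooth, then

$$\frac1K\sum_{k<K}\mathbb E\,|\partial F|^2(p_{X^k})\le\frac{4\Delta_0}{\alpha K}+C_d\frac L\alpha r_N^2.\tag{4.2}$$

*Proof.* This is proved in §A.2. ∎

For $d\ge4$ and $\alpha=1/L$, the error reaches $C_d(L^2/\mu)N^{-2/d}$ after $O((L/\mu)\log N)$ steps. As $\varepsilon$ decreases, the contraction factor approaches $1-\alpha\mu/2$, the standard guarantee for exact Wasserstein gradient descent. The algorithm itself does not depend on $\varepsilon$. The bound (4.2) certifies stationarity against all perturbations of the measure, including those that split atoms.

A smaller class of critics removes the curse of dimensionality.

**Theorem 4.4 (Small Classes of Critics).** Let $F$ be $L$-smooth and $\mu$-PL, and let it have the form (1.1). Suppose that at every empirical measure the supremum is attained in $L\mathcal G$, where $\mathcal G\subseteq\mathcal S_d$. For $\alpha=1/L$ and any $\sigma\in(0,1/4]$,

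$$\Delta_k\le\Big(1-\frac\mu{4L}\Big)^k\Delta_0+\frac{CdL^2}\mu\Big[\sigma^2+\frac{\log d}N+\frac1N\int_\sigma^{1/2}s\,\mathcal H_{\mathcal G}(cs\sigma)\,\mathrm ds\Big].$$

*Proof.* This is proved in §A.2. ∎

Optimizing over $\sigma$ gives the following orders for the bracket.

| $\mathcal H_{\mathcal G}(\delta)$ | Order of the bracket |
|---|---|
| $m\log(A/\delta)$, $A\ge2$ | $(m\log(AN)+\log d)/N$ |
| $O(\delta^{-\beta})$, $\beta<2$ | $N^{-2/(2+\beta)}$ |
| $O(\delta^{-\beta})$, $\beta>2$ | $N^{-1/\beta}$ |

In Example 3.1, a critic is determined by its dual potential on the support of $q$, and this dependence is $1$-Lipschitz in the sup norm. The first row therefore applies when $q$ has $m$ atoms. If $q$ lies on a compact smooth submanifold of dimension $d_0>4$, the last row applies with $\beta=d_0/2$ (Hundrieser et al., 2024). The error is then $O(N^{-2/d_0})$.

The next result removes the smoothness assumption.

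**Corollary 4.5 (Nonsmooth Objectives).** Let $G$ be proper, lower semicontinuous and $\mu$-PL, for any $\mu>0$. Run Algorithm 1 on $G_\tau$ with $\alpha=\tau$ and $\sigma=r_N/4$. With $\theta=\mu\tau/(2+\mu\tau)$,

$$\mathbb E\,W^2(p_{x^k},\operatorname{argmin}G)\le C_d\big[\theta^{-1}(1-\theta/2)^k+\theta^{-2}r_N^2\big].$$

**Corollary 4.6 (Lloyd's Algorithm).** Let $q\in\mathcal P$ be arbitrary. Run Algorithm 1 on $W^2(\cdot,q)/2$ from any $x^0$, with $\alpha=1$ and $\sigma=r_N/4$. Then

$$\mathbb E\,W^2(p_{x^k},q)\le C_d\,r_N^2\qquad\text{for all }k\ge(d+2)\log\log N.$$

*Proof.* Both corollaries are proved in §A.3. ∎

### 4.3 Lower Bounds

**Theorem 4.7.**

(a) There is an $L$-smooth and $2L$-PL functional of the form (1.1) such that every measure $p$ with at most $N$ atoms satisfies

$$F(p)-F_{\min}\ge\tfrac L{16}(2N)^{-2/d}.$$

(b) Let $\mu\le L/10$ and $N\ge\max\{200,L/\mu\}$. There is an $L$-smooth and $\mu$-PL functional of the form (1.1), depending on $N$, with the following property. Draw the initial particles independently and uniformly from $[1/8,1/4]^d$. With probability at least $1-8/N$, Algorithm 1 with $\sigma=0$ and any $\alpha\in(0,1/L]$ is well defined and satisfies

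$$F(p_{x^k})-F_{\min}\ge c\,\mu\,N^{-20\mu/L}\qquad\text{for all }k\ge0.$$

*Proof.* This is proved in §A.4. ∎

By part (b), random initialization cannot replace the jitter. Once $L/\mu>10d$, the deterministic method can miss the rate $N^{-2/d}$ by a power of $N$, however long it runs.

## 5 Conclusion

Smoothness and gradient dominance in Wasserstein space suffice for a particle method to converge linearly, provided the particles are slightly perturbed. The limiting error has the optimal order in $N$ for $d\ge4$.

Three limitations remain. For $d=3$ our bound exceeds the lower bound by a factor $(\log N)^{2/3}$, and for $d=2$ it is $N^{-4/5}$ against a lower bound of $N^{-1}$. We have not determined whether the factor $L/\mu$ in the limiting error is necessary. Finally, as in Yang et al. (2020), we count exact solutions of the inner problem and do not analyze their cost.

## A Proofs of the Main Results

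### A.1 Proof of Theorem 4.1

Let $e$ range over the $2d$ vectors $\pm e_1,\dots,\pm e_d$. Since $|v|^2=\sum_e\langle v,e\rangle_+^2$, we have, over $v\in\partial f(z)$,

$$\max_v|v|^2\le\sum_e\max_v\langle v,e\rangle_+^2,\qquad\sum_e\min_v\langle v,e\rangle_+^2\le\min_v|v|^2.\tag{A.1}$$

We may therefore treat one direction at a time. By symmetry, take $e=e_1$. Let $D^+f(z)$ and $D^-f(z)$ be the largest and smallest values of $v_1$ over $v\in\partial f(z)$. Set

$$\eta=\varepsilon/8,\qquad\zeta=\eta\sigma/8.$$

In Steps 1–3 we fix a level $s\in[\sigma,1/2]$.

**Step 1: A separating surface.** Divide the circle of the first coordinate into $n=\lceil2/(\eta s)\rceil$ half-open intervals of length $\ell=1/n$. Then

$$2\zeta\le\eta s/4\le\ell\le\eta s/2.$$

Fix one of these intervals, written as $I=[t_0+\ell,t_0+2\ell)$, and enlarge it to $I'=[t_0,t_0+2\ell]$. Write $z=(t,y)$ with $y\in\mathbb R^{d-1}$. For $f\in\mathcal S_d$ and $a\in\mathbb R$, define

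$$\tilde f(t,y)=f(t,y)-(t-t_0)^2/2,\qquad U_a(y)=\max_{t\in I'}\{\tilde f(t,y)-at\}.$$

The function $\tilde f(t,y)-at-|y|^2/2$ is jointly concave, and partial maximization over an interval preserves concavity. Hence $U_a\in\mathcal S_{d-1}$.

Now take $a=(1-2\eta)s$ and $b=(1-\eta)s$, and define

$$\varphi_I(y)=\frac{U_a(y)-U_b(y)}{\eta s}.$$

Fix $y$, and let $t_a,t_b\in I'$ be maximizers for $U_a(y),U_b(y)$. Using each as a competitor in the other problem gives

$$t_b\le\varphi_I(y)\le t_a.$$

We claim that

$$t\in I,\ \ D^+f(t,y)\ge s\quad\Longrightarrow\quad t\le\varphi_I(y),\tag{A.2}$$

$$t\in I',\ \ t<\varphi_I(y)\quad\Longrightarrow\quad D^-f(t,y)\ge(1-2\eta)s.\tag{A.3}$$

For any $v\in\partial f(t,y)$, the number $m=v_1-(t-t_0)$ is a supergradient of the concave function $\tilde f(\cdot,y)$ at $t$.

In the situation of (A.2), choose $v$ with $v_1\ge s$. Since $t-t_0<\eta s$, we have $m>b$. Every $t'<t$ then gives a strictly smaller value of $\tilde f(t',y)-bt'$ than $t$ does. Thus $t\le t_b\le\varphi_I(y)$.

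In the situation of (A.3), we have $t<t_a$. For every $v\in\partial f(t,y)$,

$$0\le[\tilde f(t_a,y)-at_a]-[\tilde f(t,y)-at]\le(m-a)(t_a-t).$$

Hence $v_1\ge m\ge a$. This proves the claim.

**Step 2: Finitely many test sets.** We construct a finite family of tuples $(\hat\varphi_I)_I$ of Borel functions on $\mathbb T^{d-1}$. It will have the property that, for each $f\in\mathcal G$, some tuple satisfies $\sup|\varphi_I-\hat\varphi_I|<\zeta$ for all $I$. Put $\delta=\eta s\zeta/4=\eta^2s\sigma/32$. There are two constructions.

In the first, approximate $f$ within $\delta$ modulo constants, and compute $\hat\varphi_I$ from the approximant by the formulas of Step 1. The constant cancels, and the error is at most $2\delta/(\eta s)=\zeta/2$. The family has log-cardinality at most

$$H_1(s)=\mathcal H_{\mathcal G}(\eta^2s\sigma/32).$$

In the second, treat each $I$ separately. By Bronshtein's theorem in dimension $d-1$, approximate $U_a-U_a(0)$ and $U_b-U_b(0)$ within $\delta$. Also approximate $\varphi_I(0)\in I'$ within $\zeta/4$, which takes at most $Cs/\sigma$ grid points. The total error is at most $3\zeta/4$. Since $n\le4/(\eta s)$ and $\log(Cs/\sigma)\le C(s\sigma)^{-1/2}$, this family has log-cardinality at most

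$$H_2(s)=C_d\,\eta^{-d}s^{-1}(s\sigma)^{-(d-1)/2}.$$

Let $H$ be either $H_1$ or $H_2$. Both are nonincreasing in $s$. To each tuple we associate the subsets of $\mathbb T^d$

$$B=\bigcup_I\{(t,y):t\in I,\ t\le\hat\varphi_I(y)+\zeta\},\qquad B'=B-2\zeta e_1.$$

If the tuple approximates $f$, then

$$\{D^+f\ge s\}\subseteq B,\qquad B'\subseteq\{D^-f\ge(1-2\eta)s\}.\tag{A.4}$$

The first inclusion follows from (A.2). For the second, let $(t,y)\in B$ with $t\in I$. Then $t-2\zeta\in I'$ and $t-2\zeta\le\hat\varphi_I(y)-\zeta<\varphi_I(y)$, so (A.3) applies.

**Step 3: Counting particles.** Let $\mathsf n(B)=\#\{i:X_i\in B\}$. A translation by $2\zeta e_1$ changes the density of $X_i$ by a factor of at most $e^{2\zeta/\sigma}\le e^\eta$. Therefore

$$\mathbb E\,\mathsf n(B)\le e^\eta\,\mathbb E\,\mathsf n(B').$$

Any sum $S$ of independent indicators satisfies $\mathbb Ee^{\pm\eta S}\le\exp((e^{\pm\eta}-1)\mathbb ES)$. By Markov's inequality, with probability at least $1-2e^{-w}$,

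$$\eta\,\mathsf n(B)\le(e^\eta-1)\,\mathbb E\,\mathsf n(B)+w,\qquad(1-e^{-\eta})\,\mathbb E\,\mathsf n(B')\le\eta\,\mathsf n(B')+w.$$

Combining these three inequalities gives

$$\mathsf n(B)\le e^{2\eta}\,\mathsf n(B')+3w/\eta.\tag{A.5}$$

**Step 4: Integration over levels.** Let $s_j=(1-\eta)^j/2$, and let $j_*$ be the last index with $s_{j_*}\ge\sigma$. Then $s_{j_*}\le2\sigma$. For each $j\le j_*$, apply (A.5) to all test sets at level $s_j$, with

$$w=H(s_j)+u+j+\log(8d).$$

The total failure probability, over all test sets, levels and the $2d$ directions, is at most $e^{-u}$. We work on the complementary event.

Fix $f\in\mathcal G$, and let $A^\pm(s)=\#\{i:D^\pm f(X_i)\ge s\}$. If $s\in[s_j,s_{j-1})$ with $1\le j\le j_*$, then $s_j\ge(1-\eta)s$ and $j\le1+\eta^{-1}\log(1/s)$. By (A.4) and (A.5),

$$A^+(s)\le e^{2\eta}A^-\big((1-3\eta)s\big)+\frac C\eta\Big[H(s/2)+u+\log d+\frac{\log(1/s)}\eta\Big].$$

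For $s<s_{j_*}$ we use $A^+(s)\le N$. For $s>1/2$ we have $A^+(s)=0$. Integrating against $2s\,\mathrm ds$ yields

$$\sum_i(D^+f(X_i))_+^2\le\frac{e^{2\eta}}{(1-3\eta)^2}\sum_i(D^-f(X_i))_+^2+4N\sigma^2+\frac C\eta\Big[\int_\sigma^{1/2}sH(s/2)\,\mathrm ds+u+\log d+\frac1\eta\Big].$$

The leading factor is at most $1/(1-8\eta)=1/(1-\varepsilon)$. For $H=H_1$, the integral is the first term in the definition of $J$. For $H=H_2$, it is at most

$$C_d\,\varepsilon^{-d}\sigma^{-(d-1)/2}\int_\sigma^{1/2}s^{-(d-1)/2}\,\mathrm ds\le C_d\,\varepsilon^{-d}\,\Gamma_d(\sigma).$$

Choose the construction that gives the smaller bound. Summing over the $2d$ directions and using (A.1) completes the proof. ∎

### A.2 Proofs of Theorems 4.2, 4.3 and 4.4

**Theorem 4.2.** Take $f$, $V_i$ and $g$ from Proposition 3.4(b) at the configuration $X$. The set $\partial f(X_i)$ is closed and convex, so it contains $g_i/L=\mathbb EV_i$. Hence

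$$|\partial F|^2(p_X)\le\frac{L^2}N\sum_i\max_{v\in\partial f(X_i)}|v|^2,\qquad\|\nabla F_N(X)\|_N^2\ge\frac{L^2}N\sum_i\min_{v\in\partial f(X_i)}|v|^2.\tag{A.6}$$

Apply Theorem 4.1 with $\mathcal G=\mathcal S_d$. For $\sigma=r_N/4$, both $\Gamma_d(\sigma)/N$ and $1/N$ are at most $C_dr_N^2$. This proves the theorem. ∎

**Theorem 4.3.** Condition on $x^k$ and integrate the tail bound of Theorem 4.2. This gives

$$\mathbb E\|\nabla F_N(X^k)\|_N^2\ge(1-\varepsilon)\,\mathbb E|\partial F|^2(p_{X^k})-L^2R,\qquad R=C_d\,\varepsilon^{-d-1}r_N^2.\tag{A.7}$$

The jitter is centered and $\mathbb E\|Z^k\|_N^2=2d$. Applying (3.2) at $x^k$ and then at $X^k$, with $\alpha\le1/L$, we obtain

$$\mathbb EF_N(X^k)\le\mathbb EF_N(x^k)+Ld\sigma^2,\qquad F_N(x^{k+1})\le F_N(X^k)-\tfrac\alpha2\|\nabla F_N(X^k)\|_N^2.\tag{A.8}$$

Let $\rho=1-(1-\varepsilon)\alpha\mu/2\in(0,1)$. The PL inequality, (A.7) and (A.8) imply

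$$\Delta_{k+1}\le\rho\,\big(\mathbb EF_N(X^k)-F_{\min}\big)+LR/2\le\rho\,\Delta_k+L(d\sigma^2+R/2).\tag{A.9}$$

Since $1-\rho\ge\alpha\mu/4$, iterating (A.9) proves (4.1). To obtain (4.2), sum (A.8) over $k<K$ and use (A.7) with $\varepsilon=1/2$. ∎

**Theorem 4.4.** By Proposition 3.4(c), the function $f$ in (A.6) can be taken in $\mathcal G$. Apply Theorem 4.1 with $\varepsilon=1/2$ and the first bound on $J$. This gives (A.7) with $R$ equal to $Cd$ times the bracket in the statement. Iterating (A.9) finishes the proof. ∎

### A.3 Proofs of Corollaries 4.5 and 4.6

**Corollary 4.5.** Let $F=G_\tau$, and let $\nu$ attain the minimum in (3.1) at $p$. For every $\nu'$,

$$G(\nu)-G(\nu')\le\frac{W^2(p,\nu')-W^2(p,\nu)}{2\tau}.$$

Together with Proposition 3.4(a), this gives $|\partial G|(\nu)\le W(p,\nu)/\tau\le|\partial F|(p)$. It follows that

$$F(p)-F_{\min}=G(\nu)-G_{\min}+\frac{W^2(p,\nu)}{2\tau}\le\Big(\frac1\mu+\frac\tau2\Big)|\partial F|^2(p).$$

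So $F$ is $\mu'$-PL with $\mu'=2\theta/\tau$. Moreover $F-F_{\min}\le d/(8\tau)$, by the diameter bound. Theorem 4.3 with $\varepsilon=1/2$ now gives

$$\Delta_k\le(1-\theta/2)^k\frac d{8\tau}+\frac{C_dr_N^2}{\tau\theta}.$$

We convert this into a distance bound by the usual Ekeland-type argument. The function $\Psi=2\sqrt{(F-F_{\min})/\mu'}$ has slope at least one wherever it is positive. For $\beta\in(0,1)$, let $q$ minimize $\Psi+\beta W(p,\cdot)$ on the compact space $\mathcal P$. The slope of $\Psi$ at $q$ is at most $\beta$, so $\Psi(q)=0$ and $\beta W(p,q)\le\Psi(p)$. Letting $\beta\to1$ yields

$$W^2(p,\operatorname{argmin}G)\le(2\tau/\theta)\,(F(p)-F_{\min}),$$

and the claim follows. ∎

**Corollary 4.6.** Here $L=\alpha=1$ and $\mu=2$, so $\rho=\varepsilon$ in (A.9). Let $D_k=\max\{\Delta_k/r_N^2,\,2^{d+2}\}$. At step $k$, apply (A.9) with the deterministic value $\varepsilon=D_k^{-1/(d+2)}\le1/2$. We obtain

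$$D_{k+1}\le C_d\,D_k^{(d+1)/(d+2)}.$$

Since $D_0\le C_dN$, it follows that $\log D_k\le e^{-k/(d+2)}\log N+C_d$. The right-hand side is at most $1+C_d$ once $k\ge(d+2)\log\log N$. ∎

### A.4 Proof of Theorem 4.7

**Part (a).** Take $F=\frac L2W^2(\cdot,\mathrm{Leb})$. Cubes of side $(2N)^{-1/d}$ centered at the atoms of $p$ cover at most half of the torus. The remaining mass must travel at least $(2N)^{-1/d}/2$, which gives the bound. ∎

**Part (b).** After rescaling $F$, we may assume $L=2$. Then $\mu\le1/5$, $\alpha\le1/2$ and $N\ge2/\mu$, and we must prove the lower bound $c\mu N^{-10\mu}$.

**Step 1: Construction.** Let $(s,t)\in[-1/2,1/2)^2$ denote the first two coordinates of $z\in\mathbb T^d$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-2,2]$ and vanishes outside $[-3,3]$. Set

$$\delta=N^{-5\mu}/100,\qquad b=c_0\sqrt\mu\,\delta,\qquad y_j=j\delta/N,$$

$$\psi(z)=\chi(s/\delta)\chi(t/\delta),\qquad\omega(s)=b^2\chi^2(s/\delta)/2.$$

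Choose the absolute constant $c_0\le1/8$ so small that

$$b|\nabla\psi|\le\tfrac14,\qquad\|\nabla^2(\pm bt\psi+b^2\psi^2/2)\|_{\rm op}\le1,\qquad|\omega''|\le\mu/2.$$

For $j\in\{1,\dots,N\}$ and $\varsigma\in\{\pm1\}$, let $A$ be the representative of $s-y_j$ in $[-1/2,1/2)$, and let $B=t-\varsigma b\psi(z)$. Define the cost

$$\mathsf c(z;j,\varsigma)=\frac\mu2A^2+\frac12B^2=\frac\mu2A^2+\frac{t^2}2+\frac{b^2\psi^2}2-\varsigma\,b\,t\,\psi.$$

Let $F(p)$ be the optimal transport cost, for $\mathsf c$, from $p$ to the uniform law on the $2N$ labels $(j,\varsigma)$. This functional is continuous, and it has the form (1.1) by Kantorovich duality. Placing atoms at $(s,t)=(y_j,\varsigma b)$ shows that $F_{\min}=0$.

**Step 2: Smoothness and the PL inequality.** Put $V=\mu Ae_1+B(e_2-\varsigma b\nabla\psi)$. By the choice of $c_0$,

$$\mathsf c(z+w;j,\varsigma)\le\mathsf c(z;j,\varsigma)+\langle V,w\rangle+|w|^2,\qquad|V|^2\ge\tfrac9{16}(\mu^2A^2+B^2)\ge\mu\,\mathsf c(z;j,\varsigma).$$

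Draw $(z,j,\varsigma)$ from an optimal plan for $p$, and let $\nu$ be the law of $z-V/2$. Given $q\in\mathcal P$, the gluing lemma provides a random vector $\xi$ such that $z-V/2+\xi$ has law $q$ and $\mathbb E|\xi|^2=W^2(q,\nu)$. Taking $w=\xi-V/2$ gives

$$F(q)\le F(p)+W^2(q,\nu)-\mathbb E|V|^2/4.$$

The choice $q=p$ shows that $W^2(p,\nu)\ge\mathbb E|V|^2/4$. The reverse inequality holds by the definition of $\nu$. Thus $\nu$ is an anchor with $L=2$, and Proposition 3.4(a) gives

$$|\partial F|^2(p)\ge\mathbb E|V|^2\ge\mu F(p).$$

**Step 3: Auxiliary dynamics.** With probability at least $1-8/N$, the initial first coordinates are $N^{-3}$-separated. Label the particles in increasing order of this coordinate. Define the averaged cost

$$\bar{\mathsf c}_i=\tfrac12\big[\mathsf c(\cdot\,;i,+1)+\mathsf c(\cdot\,;i,-1)\big],$$

and let particle $i$ run gradient descent on $\bar{\mathsf c}_i$ with stepsize $\alpha$.

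As long as $s_i>3\delta$, the function $\psi$ vanishes near the particle. Up to and including the first step $k$ with $s_i^k\le3\delta$, we therefore have

$$s_i^k\ge(1-\alpha\mu)^k/8,\qquad t_i^k=(1-\alpha)^kt_i^0.$$

At that step, the inequality $1-\alpha\le(1-\alpha\mu)^{1/\mu}$ gives

$$0\le t_i^k\le(24\delta)^{1/\mu}/4\le N^{-5}/100\le\delta.$$

From then on $\chi(t/\delta)=1$ near the particle, and $t_i$ continues to contract by the factor $1-\alpha$. Consequently, at all times the first coordinate is updated by

$$T_i(s)=s-\alpha\mu(s-y_i)-\alpha\omega'(s).$$

This map fixes $y_i$ and has derivative in $[1-2\alpha\mu,1]$, so it preserves $[y_i,1/4]$. Also,

$$s_{i+1}^{k+1}-s_i^{k+1}\ge(1-2\alpha\mu)(s_{i+1}^k-s_i^k)+\alpha\mu\delta/N.$$

Since $\delta/(2N)\ge1/(200N^2)\ge N^{-3}$, we conclude that for all $i$ and $k$,

$$s_{i+1}^k-s_i^k\ge N^{-3},\qquad|t_i^k\,\psi(x_i^k)|\le N^{-5}.\tag{A.10}$$

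**Step 4: The auxiliary dynamics are the true dynamics.** Consider a configuration on this trajectory, and put $a_i=t_i\psi(x_i)$. Let $\pi(i,j,\varsigma)$ be any transport plan from the particles to the labels. Set

$$P_{ij}=\sum_\varsigma\pi(i,j,\varsigma),\qquad m=\sum_{i\ne j}P_{ij}.$$

We compare $\pi$ with the plan that splits particle $i$ equally between $(i,+1)$ and $(i,-1)$. The marginal constraints give $\sum\pi(i,j,\varsigma)\,\varsigma a_j=0$, so the excess cost of $\pi$ equals

$$\mu\sum_{i,j}P_{ij}\,s_i(y_i-y_j)-b\sum_{i,j,\varsigma}\pi(i,j,\varsigma)\,\varsigma\,(a_i-a_j).$$

By (A.10), the sequence $s_i-iN^{-3}$ is nondecreasing. Since $NP$ is doubly stochastic, the rearrangement inequality yields

$$\sum_{i,j}P_{ij}\,s_i(y_i-y_j)\ge\frac\delta{N^4}\sum_{i,j}P_{ij}\,i(i-j)=\frac\delta{2N^4}\sum_{i,j}P_{ij}(i-j)^2\ge\frac{\delta m}{2N^4}.$$

The excess cost is therefore at least $m\,[\mu\delta/(2N^4)-2b/N^5]$. The bracket is strictly positive because $N\sqrt\mu>4c_0$. It remains positive after a small change in the two bounds of (A.10).

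Hence $F_N(x)=N^{-1}\sum_i\bar{\mathsf c}_i(x_i)$ in a neighborhood of every iterate. By induction, Algorithm 1 with $\sigma=0$ is well defined and coincides with the auxiliary dynamics.

Finally, $\bar{\mathsf c}_i\ge b^2/2$ everywhere. This is immediate where $\psi=1$. Elsewhere $|s|>2\delta$ or $|t|>2\delta$, and then $\bar{\mathsf c}_i\ge\mu\delta^2/2$. Thus $F(p_{x^k})\ge b^2/2=c\mu N^{-10\mu}$ for all $k$. ∎

## B Proofs of the Auxiliary Results

### B.1 Proof of Proposition 3.4

**(a)** Since $F$ is continuous, the set of pairs $(p,\nu)$ satisfying (2.1) is closed, and hence compact.

If $\nu$ is an anchor of $p$ and $(p_t)$ is a geodesic from $p$ to $\nu$, then

$$F(p_t)\le F(p)-\tfrac L2(2t-t^2)W^2(p,\nu).$$

This shows that $|\partial F|(p)\ge LW(p,\nu)$.

Conversely, let $q_n\to p$ realize the slope, and let $\nu_n$ be an anchor of $q_n$. Along a subsequence, $\nu_n$ converges to an anchor $\nu$ of $p$. By (2.1) at $q_n$ and the triangle inequality,

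$$F(p)-F(q_n)\le\tfrac L2\,W(p,q_n)\,\big[W(p,\nu_n)+W(q_n,\nu_n)\big].$$

Thus $|\partial F|(p)\le LW(p,\nu)$. Upper semicontinuity follows from the resulting formula and the compactness of the set of pairs.

**(b)** Let $\nu$ be a farthest anchor of $p_x$. An optimal coupling provides random points $Y_i$ whose laws average to $\nu$. Let $V_i\in[-1/2,1/2)^d$ represent $x_i-Y_i$. Then $W^2(p_x,\nu)=N^{-1}\sum_i\mathbb E|V_i|^2$, which proves the first part of (3.2).

The second part follows from (2.1) and the bound $W^2(p_{x+w},\nu)\le N^{-1}\sum_i\mathbb E|V_i+w_i|^2$. It shows that $F_N-\frac L2\|\cdot\|_N^2$ is concave, which gives the statements on differentiability.

Let $f,h$ be the Kantorovich potentials from §2.1. The function $f$ is an infimum of functions of the form $|z-y|^2/2+\text{const}$, so $f\in\mathcal S_d$. Almost surely, for every $w$,

$$f(x_i+w)\le|V_i+w|^2/2+h(Y_i)=f(x_i)+\langle V_i,w\rangle+|w|^2/2.$$

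Hence $V_i\in\partial f(x_i)$.

**(c)** Fix $i$, a vector $w$, and an event $E$ determined by $V_i$. Let $q$ be obtained from $p_x$ by moving mass $\mathbb P(E)/N$ from $x_i$ to $x_i+w$. By (1.1) and (2.1),

$$\mathbb P(E)\,[\hat f(x_i+w)-\hat f(x_i)]\le N[F(q)-F(p_x)]\le L\,\mathbb E\big[\mathbf 1_E(\langle V_i,w\rangle+|w|^2/2)\big].$$

Since $E$ is arbitrary, the supergradient inequality for $\hat f/L$ holds almost surely for each rational $w$. By continuity, it holds almost surely for all $w$. ∎

### B.2 Proof of Proposition 2.3

Fix $M$ and a configuration $x\in(\mathbb R^d)^M$ whose points are distinct in $\mathbb T^d$. For every sufficiently small $w$, there is a smooth periodic $\phi$ with $\sup\|\nabla^2\phi\|_{\rm op}<1$ and $\nabla\phi=w_i$ near each $x_i$.

Replace each atom of $p_x$ by the uniform density on a ball of radius $r$. Apply (2.2) to the optimal maps $\mathrm{id}\pm\nabla\phi$, add the two inequalities, and let $r\to0$. We obtain

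$$F_M(x+w)+F_M(x-w)\le2F_M(x)+L\|w\|_M^2.$$

The continuous function $F_M-\frac L2\|\cdot\|_M^2$ is therefore concave along every segment that avoids collisions. The collision set is a countable union of affine subspaces of codimension $d\ge2$, so almost every segment avoids it. By continuity, the function is concave everywhere.

Consequently, for every $x$ there is a configuration $y$ such that

$$F_M(x')\le F_M(x)+\tfrac L2\big(\|x'-y\|_M^2-\|x-y\|_M^2\big)\qquad\text{for all }x'.$$

Minimize the right-hand side over relabelings and integer translations of the points of $x'$. Using Birkhoff's theorem and $\|x-y\|_M\ge W(p_x,p_y)$, we get (2.1) with $p=p_x$ and $\nu=p_y$, for every empirical measure $q$ of $M$ points.

For a general $p$, choose empirical measures $p_{x^M}\to p$. Pass to a subsequence along which the corresponding $p_{y^M}$ converge to some $\nu$. Approximating each $q$ by empirical measures shows that $\nu$ is an anchor of $p$. Hence $F$ is $L$-smooth.

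Now let $p$ be a density and let $\phi$ be smooth. Apply (2.2) to $q=(\mathrm{id}-t\nabla\phi)_\sharp p$ and let $t\downarrow0$. This gives

$$\int\langle v_p,\nabla\phi\rangle\,\mathrm dp\le|\partial F|(p)\,\|\nabla\phi\|_{L^2(p)}.$$

Thus $\|v_p\|_{L^2(p)}\le|\partial F|(p)$, and the PL inequality of Definition 2.2 holds at densities. It extends to $\mathcal P$ because the densities are dense, $F$ is continuous, and $|\partial F|$ is upper semicontinuous. ∎

### B.3 Proof of Proposition 2.4

For all densities $p,q$, the variational form gives

$$F(q)\ge F(p)+\int f_p\,\mathrm d(q-p).$$

A periodic function with an $H$-Lipschitz gradient has oscillation at most $Hd/8$. Hence $D=\sup F-\inf F$, taken over the densities, is finite.

Fix a density $p$, and let $q=(\mathrm{id}+\nabla f_p/(2H))_\sharp p$. This is again a density, since the map is bi-Lipschitz. Taylor's formula and the PL inequality give

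$$F(q)-F(p)\ge\frac3{8H}\int|\nabla f_p|^2\,\mathrm dp\ge\frac{3\mu}{8H}\,\big(F(p)-\inf F\big).$$

Letting $F(p)$ tend to $\sup F$, we obtain $D\ge(1+3\mu/(8H))\,D$. Therefore $D=0$. ∎
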